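# On critical points of low-rank optimization problems with ill-conditioned Sylvester operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function whose Hessian is close to the identity on low-rank matrices has no spurious local minima on the set of matrices of bounded rank, provided its minimizer lies in that set. Uschmajew and Vandereycken proved a quantitative theorem of this kind and left open the badly conditioned matrix equations of numerical linear algebra. We strengthen their theorem and extend it from the identity to every positive definite Sylvester operator. Let $r$ be the rank of the solution and $\gamma$ the cross-ratio of the two spectral intervals. The best general criterion needs a search rank of order $r\gamma$. We show that a rank of order $\min\{r(1+\log\gamma),\,r^2+\log\gamma\}$ suffices. For $r=1$ we find the exact threshold: rank $k$ excludes spurious second-order critical points precisely when the $k$th Zolotarev number is less than $1/2$. Perturbed operators, inexact data and negative curvature are treated with constants that are optimal within a factor of three once the search rank exceeds a multiple of $r(1+\log\gamma)$.

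## 1 Introduction

Let $\mathcal A$ be a symmetric linear operator on $\mathbb R^{m\times n}$. Solutions of the matrix equation $\mathcal A[X]=B$ are the critical points of

$$f(X)=\tfrac12\langle \mathcal A[X],X\rangle_F-\langle B,X\rangle_F .$$

The model operator in this paper is the Sylvester operator

$$\mathcal S[Z]=LZ+ZR .$$

Here $L$ and $R$ are symmetric, their eigenvalues lie in $[a_-,a_+]$ and $[b_-,b_+]$, respectively, and $a_-+b_->0$. The energy norm of $\mathcal S$ is $\|Z\|_{\mathcal S}=\langle Z,\mathcal S[Z]\rangle_F^{1/2}$. We measure its conditioning by the cross-ratio

$$\gamma=\frac{(a_-+b_+)(a_++b_-)}{(a_-+b_-)(a_++b_+)}\ge1 .$$

The identity has $\gamma=1$. A Lyapunov operator, for which $L=R$, has $\gamma=(1+c)^2/(4c)$, where $c$ is the condition number of $L$. For the finite difference Laplacian on an $n\times n$ grid, $\gamma$ is of order $n^2$.

### 1.1 Rank constrained problems

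Write $\mathcal M_k$ and $\mathcal M_{\le k}$ for the matrices of rank exactly $k$ and at most $k$. Suppose that $\mathcal A[X]=B$ has an exact or approximate solution $Y\in\mathcal M_{\le r}$. One may look for it by minimizing $f$ on $\mathcal M_{\le k}$ with a search rank $k\ge r\ge1$. For Lyapunov equations such an approach was developed in [9]. The question is whether a local method can stop far from $Y$.

The main theorem of Uschmajew and Vandereycken [8, Theorem 3.9] answers this for $k=r$ and $\mathcal A$ near the identity. Every critical point on $\mathcal M_k$ whose Riemannian Hessian is bounded below by $-\mu$ lies within $C\varepsilon$ of $Y$, where $\varepsilon$ is the residual of $Y$. For $\mu=0$, the restricted isometry constants must satisfy $\delta_{2k}<0.2807\ldots$ or $\delta_{3k}<0.3446\ldots$. The authors point out that this excludes the usual matrix equations of numerical linear algebra.

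### 1.2 Contributions and existing results

The theory for operators near the identity has since become sharp. The constant $1/3$ was reached in [4, 11]. R. Y. Zhang [12] obtained the condition $\delta_{k+r}<1/(1+\sqrt{r/k})$ for positive semidefinite matrices. McRae and Zhang [6] established it, with matching counterexamples, for rectangular matrices, and T. Zhang [13] gave a short proof. In terms of the condition number $\kappa_{\mathcal A}$ of $\mathcal A$ on $\mathcal M_{\le k+r}$, it reads

$$k>\tfrac14(\kappa_{\mathcal A}-1)^2\,r. \tag{1.1}$$

McRae [5] needs the upper spectral bound only on the tangent space at $Y$, but requires the ratio of the two bounds to be below about $1.42$.

For $\mathcal A=\mathcal S$, a change of variables $X\mapsto PXQ$ lowers the condition number to $\sqrt\gamma$ (Lemma 2.1). No such change does better when the endpoints of the intervals are eigenvalues, as one sees by testing the four products of extreme eigenvectors. Thus (1.1) requires $k$ to be about $r\gamma/4$. For the discrete Laplacian on a fine grid this exceeds the size of the matrix.

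We reduce the dependence on $\gamma$ to a logarithm.

* **General case.** Theorem 3.4 is the main result. It extends [8, Theorem 3.9] to operators near an arbitrary $\mathcal S$. For $\mathcal S=\mathsf{Id}$ it has weaker hypotheses and a smaller error constant than that theorem, and it contains (1.1). For search ranks above a multiple of $r(1+\log\gamma)$, its perturbation threshold is optimal within a factor of three. The factor tends to one as $k$ grows (Corollary 3.5 and Proposition 4.1).

* **Noiseless case.** If $\mathcal A=\mathcal S$ and $B=\mathcal S[Y]$, there are no spurious local minima once
$$k\ge\min\big\{r+(2r-1)\lfloor\log_9\gamma\rfloor,\ \ r^2+2+\lfloor\log_3\gamma\rfloor\big\} \tag{1.2}$$
(Theorem 3.2). Over the complex numbers, $k>2r^2$ suffices for every $\gamma$ (Remark 3.3).

* **Exact threshold.** Over the reals the logarithm is necessary for every $r$. For $r=1$, Theorem 4.3 gives the exact critical rank, which is about $0.2036\ln(16\gamma)$. For a Lyapunov equation with $c=10^{16}$, rank $8$ suffices, whereas (1.1) requires more than $6\cdot10^{14}$.

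The main idea is to diagonalize $L$ on the joint column space of $Y$ and a critical point, and to split the rows into $O(1+\log\gamma)$ groups. On each group, $\mathcal S$ becomes well conditioned after a diagonal scaling. If $k$ is large enough, the column space of the critical point contains many vectors supported on a single group. We test the Hessian with these vectors.

Several ingredients come from earlier work. The rank-two test directions are those of [8, Proposition 2.9]. Restriction to the joint spaces, and completion of a square followed by the Eckart–Young theorem, appear in [13, Lemmas 3.1 and 3.2]. The case $\gamma=1$ of Theorem 3.4 follows readily from these ideas, so the contribution here concerns $\gamma>1$. Geometric subdivision of a spectrum and Zolotarev numbers are standard in the ADI method [10] and in estimates of singular values [3, 7]. To our knowledge they have not been used to locate local minima for Sylvester equations.

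## 2 Properties of critical points

### 2.1 Tangent space and Riemannian Hessian

The tangent space to $\mathcal M_k$ at $X$ consists of the matrices $Z=CX+XD$. Put $W=B-\mathcal A[X]$. Then $X$ is a critical point of $f$ on $\mathcal M_k$ if and only if

$$X^TW=0,\qquad XW^T=0. \tag{2.1}$$

At a critical point, the Riemannian Hessian $\mathcal H_X[Z,Z]$ is the second derivative of $f$ along any curve in $\mathcal M_k$ with velocity $Z$. The curve $(I+tC)X(I+tD)$ gives

$$\mathcal H_X[Z,Z]=\langle Z,\mathcal A[Z]\rangle_F-2\langle W,CXD\rangle_F. \tag{2.2}$$

A local minimum on $\mathcal M_{\le k}$ of rank less than $k$ has $W=0$, because every rank-one perturbation is feasible. We therefore concentrate on $\mathcal M_k$.

### 2.2 Restriction to the joint column and row spaces

Fix a critical point $X\in\mathcal M_k$ and a matrix $Y\in\mathcal M_{\le r}$. Let the columns of $U$ and $V$ be orthonormal bases of $\operatorname{col}X+\operatorname{col}Y$ and $\operatorname{row}X+\operatorname{row}Y$. Choose them so that $U^TLU$ and $V^TRV$ are diagonal.

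The *reduced problem* has the objective $Z\mapsto f(UZV^T)$. The embedding $Z\mapsto UZV^T$ preserves ranks and energy norms. The point $U^TXV$ is critical for the reduced problem, and its Hessian is a restriction of $\mathcal H_X$.

We keep the same symbols for the reduced objects. Then $k\le m,n\le k+r$ and

$$\mathcal S[Z]_{ij}=(a_i+b_j)Z_{ij},\qquad a_i\in[a_-,a_+],\quad b_j\in[b_-,b_+].$$

For the rest of Section 2 the problem is reduced, and we write

$$F=Y-X,\qquad W=B-\mathcal A[X],\qquad G=\mathcal S^{-1}[W].$$

By (2.1), $\operatorname{rank}W\le r$. The matrix $[F\ \ Y]$ has full row rank, so $F$ has at most $r$ zero rows.

### 2.3 Piecewise spectral bounds

**Lemma 2.1.** *Let $N\ge1$ be an integer and $\kappa=\gamma^{1/(2N)}$. The row indices can be partitioned into $N$ groups, some possibly empty, with the following property. For each group $I$ there are $\alpha_i,\beta_j>0$ such that $w_{ij}=(a_i+b_j)/(\alpha_i\beta_j)$ satisfies*

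$$1\le w_{ij}\le\kappa\quad(i\in I),\qquad 1\le w_{ij}\le\gamma/\kappa\quad(\text{all }i). \tag{2.3}$$

*Another choice of the $\alpha_i$ gives*

$$w_{ij}=1+\lambda_i\rho_j,\qquad |\rho_j|\le1,\qquad |\lambda_i|\le\frac{\kappa-1}{\kappa+1}\quad(i\in I). \tag{2.4}$$

*Proof.* The numbers $g_i=(a_i+b_+)/(a_i+b_-)$ lie in $[g,\gamma g]$, where $g=(a_++b_+)/(a_++b_-)$. Divide this interval into $N$ intervals of the form $[h/\kappa,h\kappa]$, and group the indices accordingly.

Fix a group $I$ with its value $h$, and put $x_i=g_i/h$. Then $\max(x_i,1/x_i)$ is at most $\kappa$ for $i\in I$, and at most $\gamma/\kappa$ for all $i$. Writing $b_j=(1-t_j)b_-+t_jb_+$ with $t_j\in[0,1]$, we obtain

$$a_i+b_j=(a_i+b_-)(1-t_j+t_jh)(1-\theta_j+\theta_jx_i),\qquad \theta_j=\frac{t_jh}{1-t_j+t_jh}\in[0,1].$$

The first two factors are absorbed into $\alpha_i$ and $\beta_j$. Dividing the third by $\min(1,x_i)$ gives (2.3). Dividing it instead by $(1+x_i)/2$ gives (2.4), with $\lambda_i=(x_i-1)/(x_i+1)$ and $\rho_j=2\theta_j-1$. ∎

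Write $D_x$ for the diagonal matrix with diagonal $x$. By *scaled coordinates* we mean the change of variables $Z\mapsto D_\alpha^{1/2}ZD_\beta^{1/2}$, under which $W$ becomes $D_\alpha^{-1/2}WD_\beta^{-1/2}$. Ranks and the identities (2.1) and (2.2) are preserved. In these coordinates,

$$\|Z\|_{\mathcal S}^2=\sum_{i,j} w_{ij}Z_{ij}^2,\qquad G_{ij}=W_{ij}/w_{ij}.$$

Let $Z_I$ be $Z$ with the rows outside $I$ set to zero. Let $\mathbb R^I$ be the space of vectors supported on $I$, and put $d_I=\dim(\operatorname{col}X\cap\mathbb R^I)$. Neither $\|Z_I\|_{\mathcal S}$ nor $d_I$ depends on the scaling. Since $d_I\ge|I|-(m-k)$ and $m\le k+r$, we have

$$\sum_I\|Z_I\|_{\mathcal S}^2=\|Z\|_{\mathcal S}^2,\qquad \sum_I d_I\ge k-(N-1)r. \tag{2.5}$$

### 2.4 Estimates from the Riemannian Hessian

The following estimate for a single group is the central step.

**Proposition 2.2.** *Let $\delta_2,\mu\ge0$. Assume that $\langle Z,\mathcal A[Z]\rangle_F\le(1+\delta_2)\|Z\|_{\mathcal S}^2$ on $\mathcal M_{\le2}$, and that $\mathcal H_X[Z,Z]\ge-\mu\|Z\|_{\mathcal S}^2$ for all tangent $Z$. Put*

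$$\Lambda=1+\delta_2+\mu,\qquad \tau=\Lambda(\kappa-1)/2 .$$

*For each group with $d_I\ge r$ there is a number $\omega\ge\|G_I\|_{\mathcal S}/\kappa$ such that, for all $t\ge1$,*

$$\Lambda\|(F-tG)_I\|_{\mathcal S}\ge\Big(\frac{d_I-r}{r\gamma}\|G\|_{\mathcal S}^2+\omega^2\Big)^{1/2}-t\tau\omega. \tag{2.6}$$

*Proof.* Use the scaled coordinates (2.3), and set

$$\omega=\|W_I\|_F/\kappa,\qquad s=\max\{\|W_I\|_2/\kappa,\ \|W\|_2/\sqrt\gamma\}.$$

Since $w_{ij}\ge1$ and $\operatorname{rank}W\le r$, we have $\|G_I\|_{\mathcal S}\le\kappa\omega$ and

$$\|G\|_{\mathcal S}^2\le\|W\|_F^2\le r\gamma s^2. \tag{2.7}$$

We first bound $X_I$ from below. Let $\Pi$ be the orthogonal projection onto $\operatorname{col}X\cap\mathbb R^I$. Given $z\in\mathbb R^I$, put $u=\Pi z$ and $v=X^Tz$. Let $p,q$ be unit vectors with $Xq=0$, and let $\eta>0$. Take $C=\eta pz^T$, and take $D$ with $XD=\eta^{-1}uq^T$. Then

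$$Z=\eta pv^T+\eta^{-1}uq^T,\qquad CXD=\|u\|^2pq^T.$$

By (2.2) and the assumptions,

$$2\|u\|^2\,p^TWq\le\Lambda\|Z\|_{\mathcal S}^2 .$$

Since $v\perp q$, row $i$ of $Z$ has squared Euclidean norm $\eta^2p_i^2\|v\|^2+\eta^{-2}u_i^2$. Hence

$$\|Z\|_{\mathcal S}^2\le\kappa'\eta^2\|v\|^2+\kappa\eta^{-2}\|u\|^2,$$

where one may take $\kappa'=\gamma/\kappa$ in general and $\kappa'=\kappa$ if $p\in\mathbb R^I$. Taking the infimum over $\eta$ yields

$$\|u\|\,p^TWq\le\Lambda\sqrt{\kappa\kappa'}\,\|v\|.$$

Apply this to a leading singular pair of $W$ and to one of $W_I$, whenever these matrices are nonzero. In both cases $Xq=0$ by (2.1). We obtain $\Lambda\|X^Tz\|\ge s\|\Pi z\|$ for all $z\in\mathbb R^I$, that is,

$$\Lambda^2X_IX_I^T\succeq s^2\Pi .$$

Next put $h=(1+1/\kappa)/2$ and $M=X_I+thW_I$. Since $X_IW_I^T=0$ and $\Lambda th\ge1/\kappa$,

$$\Lambda^2MM^T\succeq s^2\Pi+\kappa^{-2}W_IW_I^T .$$

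By (2.1), $\Pi W_I=0$. The matrix on the right therefore has norm at most $s^2$, and its trace is $d_Is^2+\omega^2$. So its eigenvalues, apart from the $r$ largest, sum to at least $(d_I-r)s^2+\omega^2$. As $\operatorname{rank}Y_I\le r$, monotonicity of eigenvalues and the Eckart–Young theorem give

$$\Lambda\|Y_I-M\|_F\ge\big((d_I-r)s^2+\omega^2\big)^{1/2}.$$

Finally, $|1/w_{ij}-h|\le(\kappa-1)/(2\kappa)$ for $i\in I$, so $\Lambda\|G_I-hW_I\|_F\le\tau\omega$. We have

$$(F-tG)_I=(Y_I-M)-t(G_I-hW_I).$$

The claim follows from $\|\cdot\|_{\mathcal S}\ge\|\cdot\|_F$, the triangle inequality and (2.7). ∎

For exact Sylvester equations there is a second family of test directions.

**Lemma 2.3.** *Let $\mathcal A=\mathcal S$ and $B=\mathcal S[Y]$. If $T\in\mathbb R^{m\times m}$ satisfies $\operatorname{col}(TY)\subseteq\operatorname{col}X$, then $TF$ is tangent at $X$ and*

$$\mathcal H_X[TF,TF]=\|TF\|_{\mathcal S}^2+2\langle\mathcal S[F],T^2F\rangle_F. \tag{2.8}$$

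*The condition on $T$ amounts to at most $(m-k)r$ homogeneous linear equations.*

*Proof.* Write $TY=XD$ and put $C=-T$. Then $TF=CX+XD$ and $CXD=-T^2Y$. Now use (2.2), together with $W=\mathcal S[F]$ and $\langle W,T^2X\rangle_F=0$. The condition says that $T$ maps a space of dimension at most $r$ into a space of codimension $m-k$. ∎

## 3 Relative RPD property and its implications for critical points

### 3.1 Relative RPD property

We adapt the restricted positive definiteness (RPD) property of [8] to the energy norm.

**Definition 3.1.** The operator $\mathcal A$ has the *$(\ell,\delta_\ell)$-RPD property relative to $\mathcal S$*, where $0\le\delta_\ell<1$, if

$$(1-\delta_\ell)\|Z\|_{\mathcal S}^2\le\langle Z,\mathcal A[Z]\rangle_F\le(1+\delta_\ell)\|Z\|_{\mathcal S}^2\qquad\text{for all }Z\in\mathcal M_{\le\ell}.$$

For $\mathcal S=\mathsf{Id}$ this is the usual property. In general it puts no bound on the restricted condition number of $\mathcal A$. Reference operators $LZM_2+M_1ZR$ with positive definite mass matrices are covered through the substitution $Z\mapsto M_1^{1/2}ZM_2^{1/2}$.

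### 3.2 Noiseless case

**Theorem 3.2.** *Let $\mathcal A=\mathcal S$ and $B=\mathcal S[Y]$ with $Y\in\mathcal M_{\le r}$, and let $k$ satisfy (1.2). Then the Riemannian Hessian has a negative eigenvalue at every critical point $X\ne Y$ of $f$ on $\mathcal M_k$. In particular, $Y$ is the only local minimum of $f$ on $\mathcal M_{\le k}$.*

*Proof.* By Section 2.1 it is enough to prove the first statement. Let $X$ be critical with $\mathcal H_X\succeq0$, and pass to the reduced problem. Here $G=F$. We show that $F=0$.

*First bound.* Assume $k\ge r+(2r-1)(N-1)$ with $N=1+\lfloor\log_9\gamma\rfloor$. Then $\kappa<3$. By (2.5), $\sum_Id_I\ge N(r-1)+1$, so some group has $d_I\ge r$.

Apply Proposition 2.2 with $\Lambda=t=1$, so that $\tau<1$. It gives $0\ge(1-\tau)\omega$. Hence $F_I=0$, that is, $X_I=Y_I$.

Since $X^T$ is injective on $\operatorname{col}X$, we have $\operatorname{rank}X_I\ge d_I\ge r$. Therefore $\operatorname{row}Y=\operatorname{row}Y_I\subseteq\operatorname{row}X$. Thus $F$ is tangent at $X$, and $\|F\|_{\mathcal S}^2=\langle W,F\rangle_F=0$.

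*Second bound.* Assume $k>r^2+N$ with $N=1+\lfloor\log_3\gamma\rfloor$, and suppose $F\ne0$. Now $\kappa<\sqrt3$, so $\eta=(\kappa-1)/(\kappa+1)<2-\sqrt3$.

Consider a group with $F_I\ne0$, in its scaled coordinates (2.4). Let $p$ be a leading left singular vector of $F_I$. For $u\in\mathbb R^I$ with $u\perp p$, put

$$T_I=up^T-pu^T .$$

These matrices form a space of dimension $|I|-1$. We claim that the right side of (2.8) is negative for each nonzero $T_I$.

By homogeneity let $\|u\|=1$. Put $x=\|F^Tp\|=\|F_I\|_2>0$ and $y=\|F^Tu\|$. Then

$$T_I^2=-pp^T-uu^T,\qquad \|T_IF\|_{\mathcal S}^2\le(1+\eta)(x^2+y^2).$$

Moreover, $\mathcal S[F_I]=F_I+D_\lambda F_ID_\rho$, and the last term has spectral norm at most $\eta x$. Hence the right side of (2.8) is at most

$$(\eta-1)(x^2+y^2)+2\eta x(x+y)=-(1-3\eta)x^2+2\eta xy-(1-\eta)y^2 .$$

This is negative, because $1-3\eta>0$ and $(1-3\eta)(1-\eta)>\eta^2$ for $\eta<2-\sqrt3$.

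Transform each $T_I$ back to the unscaled coordinates, and let $T=\sum_IT_I$. This matrix is block diagonal, so the right side of (2.8) is the sum of the contributions of the groups. It is therefore negative whenever $T\ne0$.

Since $F$ has at most $r$ zero rows, these matrices $T$ form a space of dimension at least $m-r-N$. Using $m-k\le r$, we find

$$m-r-N-(m-k)r\ge k-r^2-N>0 .$$

Some nonzero $T$ thus satisfies the condition of Lemma 2.3. This contradicts $\mathcal H_X\succeq0$. ∎

**Remark 3.3.** If $L,R$ are Hermitian and one optimizes over complex matrices, the conclusion holds for all $k>2r^2$, whatever the value of $\gamma$. Sections 2.1 and 2.2 and Lemma 2.3 carry over with the inner product $\operatorname{Re}\operatorname{tr}(Z_1^*Z_2)$. The condition on $T$ now consists of at most $2(m-k)r$ real equations.

Take $T=\mathrm iD_\phi$, with $\phi$ real and supported on the nonzero rows of $F$. There are at least $m-r>2(m-k)r$ free parameters, so a nonzero admissible $\phi$ exists. Since $D_\phi$ commutes with the reduced matrix $L$, formula (2.8) gives $\mathcal H_X[TF,TF]=-\|D_\phi F\|_{\mathcal S}^2<0$.

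### 3.3 General case

For $\Lambda\ge1$, let $\delta_\sharp\in(0,1)$ be the solution of

$$\Lambda\sqrt\gamma\,\delta_\sharp=\sqrt{k/r}\,(1-\delta_\sharp^2). \tag{3.1}$$

Within a factor of two, $\delta_\sharp$ equals $\min\{1,\Lambda^{-1}\sqrt{k/(r\gamma)}\}$. Proposition 4.1 will show that no perturbation threshold can exceed it. We now state the main result.

**Theorem 3.4.** *Let $1\le r\le k$, and let $\mathcal A$ have the RPD properties relative to $\mathcal S$ with constants $\delta_2$ and $\delta_{k+r}$. Let $Y\in\mathcal M_{\le r}$ and $\varepsilon\ge0$ satisfy*

$$\langle\mathcal A[Y]-B,Z\rangle_F\le\varepsilon\|Z\|_{\mathcal S}\qquad\text{for all }Z\in\mathcal M_{\le k+r}. \tag{3.2}$$

*Let $\mu\ge0$, and let $X$ be a critical point of $f$ on $\mathcal M_k$ with*

$$\mathcal H_X[Z,Z]\ge-\mu\|Z\|_{\mathcal S}^2\qquad\text{for all tangent }Z. \tag{3.3}$$

*Put $\Lambda=1+\delta_2+\mu$, and define $\delta_*$ in either of the following ways.*

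*(i) Let $N\ge1$ be an integer with $k>(2N-1)r$ and $\tau=\frac\Lambda2(\gamma^{1/(2N)}-1)<1$. Let $\delta_*\in(0,1)$ be the unique solution of*

$$\Lambda^2\gamma\,\delta_*^2=\Big(\frac kr-2N+1\Big)\big((1-\delta_*^2)^2-\tau^2\big). \tag{3.4}$$

*(ii) If $\gamma=1$, let $\delta_*=\delta_\sharp$.*

*If $\delta_{k+r}<\delta_*$, then*

$$\|X-Y\|_{\mathcal S}\le\frac{\varepsilon}{\delta_*-\delta_{k+r}}. \tag{3.5}$$

*Proof.* Pass to the reduced problem, which inherits all assumptions, and assume $F\ne0$. Every matrix now has rank at most $k+r$. The operator $\mathcal S^{-1}(\mathcal A-\mathcal S)$ is self-adjoint in the energy inner product, so its norm is at most $\delta_{k+r}$. From $W=\mathcal A[F]+(B-\mathcal A[Y])$ and (3.2) we obtain

$$\|F-G\|_{\mathcal S}\le\delta_{k+r}\|F\|_{\mathcal S}+\varepsilon .$$

It therefore suffices to show that $\vartheta=\|F-G\|_{\mathcal S}/\|F\|_{\mathcal S}$ is at least $\delta_*$.

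We may assume $\vartheta<1$, so that $G\ne0$. Put $t=1/(1-\vartheta^2)\ge1$. Completing the square in $\|F-G\|_{\mathcal S}^2=\vartheta^2\|F\|_{\mathcal S}^2$ gives

$$\|F-tG\|_{\mathcal S}=t\vartheta\|G\|_{\mathcal S}. \tag{3.6}$$

In case (i), suppose first that $t\tau<1$. By the Cauchy–Schwarz inequality,

$$(x^2+\omega^2)^{1/2}\ge(1-t^2\tau^2)^{1/2}x+t\tau\omega .$$

Hence (2.6) implies

$$\Lambda^2\|(F-tG)_I\|_{\mathcal S}^2\ge(1-t^2\tau^2)\frac{d_I-r}{r\gamma}\|G\|_{\mathcal S}^2 .$$

This holds trivially for groups with $d_I<r$ as well. Sum over all $N$ groups, and use (2.5) and (3.6). After dividing by $t^2\|G\|_{\mathcal S}^2/\gamma$, we get

$$\Lambda^2\gamma\,\vartheta^2\ge\Big(\frac kr-2N+1\Big)\big((1-\vartheta^2)^2-\tau^2\big).$$

If $t\tau\ge1$, the same inequality holds because its right side is not positive.

On $[0,1]$ the left side increases with $\vartheta$ and the right side decreases. The left side is the smaller one at $0$ and the larger one at $1$. Thus (3.4) has a unique solution, and $\vartheta\ge\delta_*$.

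In case (ii), take $N=1$. Then $\kappa=1$, $\tau=0$, $d_I=k$ and $\omega\ge\|G\|_{\mathcal S}$. Now (2.6) and (3.6) give $\Lambda t\vartheta\ge\sqrt{k/r}$, which means $\vartheta\ge\delta_\sharp$. ∎

The estimate (3.5) also holds at local minima on $\mathcal M_{\le k}$ of rank less than $k$. There $\mathcal A[X]=B$, and (3.2) with $Z=Y-X$ gives $\|X-Y\|_{\mathcal S}\le\varepsilon/(1-\delta_{k+r})$.

**Corollary 3.5.** *In case (i) with $k\ge2Nr$,*

$$\delta_*^2\ge(1-2Nr/k)(1-\sqrt\tau)\,\delta_\sharp^2. \tag{3.7}$$

*If $k\ge4r(1+\Lambda\ln\gamma)$, a suitable $N$ gives $\delta_*\ge\delta_\sharp/3$. If $k/(r(1+\Lambda\ln\gamma))\to\infty$, a suitable $N$ gives $\delta_*/\delta_\sharp\to1$.*

*Proof.* Comparing (3.1) and (3.4) shows that $\delta_*\le\delta_\sharp$. If $\delta_*^2\ge1-\sqrt\tau$, then (3.7) is clear. Otherwise $\tau\le(1-\delta_*^2)^2$, and hence

$$(1-\delta_*^2)^2-\tau^2\ge(1-\tau)(1-\delta_\sharp^2)^2 .$$

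Inserting this into (3.4) and using (3.1) proves (3.7).

For $N=1+\lfloor\Lambda\ln\gamma\rfloor$ we have $\tau\le\frac\Lambda2(e^{1/(2\Lambda)}-1)\le\frac12$. If also $k\ge4Nr$, the factor in (3.7) is at least $\frac12(1-2^{-1/2})>\frac19$. For the last statement, choose $N$ with $Nr/k\to0$ and $(\Lambda\ln\gamma)/N\to0$. Then $\tau\to0$. ∎

### 3.4 Some concrete bounds

Let $\mathcal S=\mathsf{Id}$ and $k=r$. Then (3.2) and (3.3) are the assumptions of [8, Theorem 3.9]. Whenever that theorem applies, $\delta_{2k}<(1+\sqrt2\Lambda)^{-1}$, and its error constants are at least

$$\big((1+\sqrt2\Lambda)^{-1}-\delta_{2k}\big)^{-1}.$$

Case (ii) has $\delta_*=2/(\Lambda+\sqrt{\Lambda^2+4})>(1+\Lambda)^{-1}$, so (3.5) always gives a smaller constant. For $\mu=0$ and $\delta_2=\delta_{2k}=0.2526$, the constant $24.28$ in [8, Table 2] becomes $3.33$.

Now let $\gamma$ and $k$ be arbitrary, with $\varepsilon=\mu=0$ and $\delta_2=\delta_{k+r}=\delta$. Case (i) excludes spurious local minima if, for some $N$,

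$$\frac kr>2N-1+\frac{\gamma\,\delta^2}{(1-\delta)^2-\frac14(\gamma^{1/(2N)}-1)^2}$$

and the denominator is positive. For $\delta\le1/2$, a search rank of order $r(1+\log\gamma+\gamma\delta^2)$ is therefore enough. The factor $\gamma$ required by (1.1) now multiplies only the square of the perturbation.

## 4 Sharpness of the bounds

### 4.1 General case

For $\gamma=1$ the following example is of the type used in [6, 12, 13].

**Proposition 4.1.** *Let $1\le r\le k$, $\gamma\ge1$, $\mu\ge0$ and $0\le\delta<1$, and put $\Lambda=1+\delta+\mu$. There are a Lyapunov operator $\mathcal S$ with cross-ratio $\gamma$, an operator $\mathcal A$ with $\delta_2=\delta_{k+r}=\delta$, a matrix $B$, a matrix $Y\in\mathcal M_r$, and a critical point $X\ne Y$ on $\mathcal M_k$, such that (3.2) and (3.3) hold with*

$$\varepsilon=\max(\delta_\sharp-\delta,0)\,\|X-Y\|_{\mathcal S}.$$

*Hence $\delta_*$ in Theorem 3.4 cannot be replaced by any number larger than $\delta_\sharp$.*

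*Proof.* Take $L=R=I_k\oplus cI_r$ with $(1+c)^2/(4c)=\gamma$. After a diagonal scaling, $\mathcal S$ is the identity on block diagonal matrices and multiplication by $\sqrt\gamma$ on block off-diagonal matrices. In these coordinates put

$$X=\frac{1}{\Lambda\sqrt\gamma}I_k\oplus0,\qquad W=0\oplus I_r,\qquad Y=tW,\qquad t=\frac1{1-\delta_\sharp^2}.$$

By (3.1), $\|X\|_F^2=rt^2\delta_\sharp^2$. For $F=Y-X$ it follows that $\|W-F\|_F=\delta_\sharp\|F\|_F$. So there is an orthogonal reflection $\mathcal Q$ of the space of block diagonal matrices with $\mathcal Q[F]=(W-F)/\delta_\sharp$.

Let $\delta'=\min(\delta,\delta_\sharp)$. Define $\mathcal A$ as $\mathsf{Id}+\delta'\mathcal Q$ on block diagonal matrices and as $(1+\delta)\mathcal S$ on block off-diagonal ones. Put $B=\mathcal A[X]+W$. The RPD properties and (2.1) hold. Moreover,

$$B-\mathcal A[Y]=(1-\delta'/\delta_\sharp)(W-F),$$

which gives (3.2) with the stated $\varepsilon$. For a tangent vector with off-diagonal blocks $Z_{12}$ and $Z_{21}$, formula (2.2) gives

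$$\mathcal H_X[Z,Z]\ge(1+\delta)\sqrt\gamma\big(\|Z_{12}\|_F^2+\|Z_{21}\|_F^2\big)-2\Lambda\sqrt\gamma\operatorname{tr}(Z_{21}Z_{12})\ge-\mu\|Z\|_{\mathcal S}^2. \qquad ∎$$

### 4.2 Noiseless case and Zolotarev numbers

Let $\gamma>1$. The $k$th Zolotarev number is

$$\zeta_k=\inf_\varphi\frac{\sup_{[a_-,a_+]}|\varphi|}{\inf_{[-b_+,-b_-]}|\varphi|},$$

where $\varphi$ ranges over quotients of polynomials of degree at most $k$. We use three known facts.

* **(Z1)** Let $a_i\in[a_-,a_+]$ and $b_j\in[b_-,b_+]$. If $D_aM+MD_b$ has rank one, then $\sigma_{k+1}(M)\le\zeta_k\sigma_1(M)$ [3, Theorem 2.1].

* **(Z2)** There is a real extremal $\varphi$ such that $|\varphi(a)|\le\sqrt{\zeta_k}$ on $[a_-,a_+]$ and $|1/\varphi(-b)|\le\sqrt{\zeta_k}$ on $[b_-,b_+]$. The functions $\varphi(a)$ and $1/\varphi(-b)$ take the values $\pm\sqrt{\zeta_k}$ alternately at $k+1$ points of the respective interval. This is Zolotarev's solution, transported by a real Möbius map; see [1, §§50–51] and [3, Theorem 3.3 and its proof].

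* **(Z3)** Let $\mathfrak m(x)=\frac\pi2\mathrm K(\sqrt{1-x^2})/\mathrm K(x)$, where $\mathrm K$ is the complete elliptic integral of the first kind. This is the Grötzsch function, which is decreasing and satisfies $\ln(1/x)<\mathfrak m(x)<\ln(4/x)$. Then $\mathfrak m(\zeta_k)=k\pi^2/(2\mathfrak m(\gamma^{-1/2}))$ [3, (3.5) and proof of Corollary 4.2]. In particular, $\zeta_1=(\sqrt\gamma-1)/(\sqrt\gamma+1)$.

For $r=1$ the critical points can be written down. Let $\mathcal S[Z]_{ij}=(a_i+b_j)Z_{ij}$ with $0\le i,j\le k$. Let $p,q$ be vectors without zero entries such that $F=\mathcal S^{-1}[pq^T]$ is invertible. Then $p^TFq>0$. As in Wedderburn's rank reduction, put

$$Y=\frac{Fq\,p^TF}{p^TFq},\qquad X=Y-F. \tag{4.1}$$

Then $p^TX=0$, $Xq=0$ and $\operatorname{rank}X=k$. So $X$ is critical for $\mathcal A=\mathcal S$ and $B=\mathcal S[Y]$. Define

$$M_{ij}=\frac{p_i^2q_j^2}{a_i+b_j},\qquad \widehat M=D_e^{-1/2}MD_{e'}^{-1/2},$$

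where $e$ and $e'$ are the vectors of row sums and column sums of $M$. With square roots taken entrywise, $\widehat M\sqrt{e'}=\sqrt e$ and $\widehat M^T\sqrt e=\sqrt{e'}$. By the Perron–Frobenius theorem, the singular values of $\widehat M$ are

$$1=t_0>t_1\ge\dots\ge t_k>0.$$

**Lemma 4.2.** *At the point (4.1), the Hessian is positive semidefinite if and only if $t_k\ge1/2$. It is positive definite if $t_k>1/2$.*

The proof is in Appendix A.

**Theorem 4.3.** *Fix the two intervals, with $\gamma>1$, and consider $\mathcal A=\mathcal S$ and $B=\mathcal S[Y]$.*

*(i) If $\operatorname{rank}Y=1$ and $\zeta_k<1/2$, the Hessian has a negative eigenvalue at every critical point $X\ne Y$ on $\mathcal M_k$.*

*(ii) If $\zeta_k\ge1/2$, there are $L,R$ with spectra in these intervals, a matrix $Y$ of rank one, and a critical point $X\ne Y$ on $\mathcal M_k$ with positive semidefinite Hessian.*

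*(iii) If $1\le r\le k$ and $\zeta_{k-r+1}>1/2$, there are such $L,R$ and a matrix $Y$ of rank $r$ for which $f$ has a strict local minimum $X\ne Y$ on $\mathcal M_{\le k}$.*

*Proof.* (i) In the reduced problem $W=\mathcal S[F]\ne0$. By (2.1) this forces $m=n=k+1$ and $W=pq^T$, with $p^TX=0$ and $Xq=0$. The column spaces of $X$ and $Y$ are then complementary, and so are their row spaces. Hence $F$ is invertible, and $p,q$ have no zero entries.

Since $Yq=Fq$, $p^TY=p^TF$ and $\operatorname{rank}Y=1$, the formulas (4.1) hold. The matrix $D_a\widehat M+\widehat MD_b$ has rank one, so (Z1) gives $t_k\le\zeta_k<1/2$. Now apply Lemma 4.2.

(ii) We construct a point (4.1) with $t_k=\zeta_k$. The choice of weights follows Bauer's idea of scaling by Perron vectors [2].

Let $a_0<\dots<a_k$ and $b_0<\dots<b_k$ be the alternation points in (Z2). Put $K_{ij}=1/(a_i+b_j)$ and $J=\operatorname{diag}((-1)^i)$. All minors of $K$ are positive by Cauchy's determinant formula. So $K$ is invertible, and $K'=JK^{-1}J$ has positive entries.

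Write $\varphi=P/Q$ in lowest terms. Then $Q$ has no zero in $[a_-,a_+]$. For each $j$, the function

$$a\mapsto Q(a)\,\frac{1-\varphi(a)/\varphi(-b_j)}{a+b_j}$$

is a polynomial of degree less than $k$. Its divided difference at $a_0,\dots,a_k$ vanishes:

$$\sum_{i}z_i\,\frac{1-\varphi(a_i)/\varphi(-b_j)}{a_i+b_j}=0,\qquad z_i=\frac{Q(a_i)}{\prod_{l\ne i}(a_i-a_l)} .$$

The $z_i$ alternate in sign. Also $\varphi(a_i)/\varphi(-b_j)=\pm(-1)^{i+j}\zeta_k$, with the same sign for all $i,j$. With $g_i=|z_i|$, the identity becomes $K^TJg=\pm\zeta_kJK^Tg$, that is,

$$K'^TK^Tg=\pm g/\zeta_k .$$

Positivity forces the plus sign. Thus $1/\zeta_k$ is the Perron eigenvalue of $KK'$, and hence of $K'K$. Choose $g'>0$ with $K'Kg'=g'/\zeta_k$.

Take $p=\sqrt g$ and $q=\sqrt{g'}$. Then $M=D_gKD_{g'}$, $e=D_gKg'$ and $e'=D_{g'}K^Tg$. The positive matrix

$$J\widehat M^{-1}J=D_{e'}^{1/2}D_{g'}^{-1}K'D_g^{-1}D_e^{1/2}$$

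maps $\sqrt e$ to $\sqrt{e'}/\zeta_k$, and its transpose maps $\sqrt{e'}$ to $\sqrt e/\zeta_k$. By the Perron–Frobenius theorem its norm is $1/\zeta_k$. So $t_k=\zeta_k$, and Lemma 4.2 applies.

(iii) Carry out the construction in (ii) with $k-r+1$ in place of $k$. It yields $X_0,Y_0$ with $\mathcal H_{X_0}$ positive definite. Extend $L$ and $R$ block diagonally by $a_-I_{r-1}$ and $b_-I_{r-1}$, and put

$$X=X_0\oplus\sigma I_{r-1},\qquad Y=Y_0\oplus\sigma I_{r-1}.$$

Then $W=pq^T\oplus0$, so $X$ is critical. Let $Z$ be tangent at $X$. Its block $Z_{11}$ is tangent at $X_0$, and (2.2) gives

$$\mathcal H_X[Z,Z]=\mathcal H_{X_0}[Z_{11},Z_{11}]+\|Z-(Z_{11}\oplus0)\|_{\mathcal S}^2-\frac2\sigma\,p^TZ_{12}Z_{21}q .$$

This form is positive definite for large $\sigma$. Since $\mathcal M_k$ is open in $\mathcal M_{\le k}$, the point $X$ is a strict local minimum there. ∎

By (Z3), the condition $\zeta_k<1/2$ is equivalent to

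$$k>2c_0\,\mathfrak m(\gamma^{-1/2}),\qquad c_0=\mathfrak m(1/2)/\pi^2=0.2036\ldots$$

The right side lies between $c_0\ln\gamma$ and $c_0\ln(16\gamma)$. Hence spurious local minima occur whenever

$$r\le k\le r-1+c_0\ln\gamma .$$

So (1.2) has the optimal order in $\gamma$ for every fixed $r$. It is optimal up to an absolute constant when $\ln\gamma\ge r^2$. For $k=r$, it gives the condition $\gamma<9$, and part (iii) shows that $9$ cannot be increased.

If the two intervals coincide, the examples can be realized by Lyapunov operators. Use $L\oplus R$ on both sides, and place $X$ and $Y$ in the upper right block. By (2.2), the additional blocks of a tangent vector contribute only their squared energy norms to the Hessian. Table 1 lists the resulting thresholds.

| Search rank $k$ | Limit on $\operatorname{cond}(L)$ from (1.1), after optimal scaling | Exact limit |
|---|---|---|
| 1 | $33.97$ | $33.97$ |
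| 2 | $56.6$ | $4614$ |
| 3 | $77.7$ | $6.27\cdot10^5$ |
| 4 | $98.0$ | $8.52\cdot10^7$ |
| 8 | $175$ | $2.90\cdot10^{16}$ |

*Table 1. Rounded condition numbers below which every Lyapunov equation with a rank-one solution has no spurious local minimum on $\mathcal M_{\le k}$.*

## 5 Conclusion

The error estimate of [8] for critical points extends to operators near an arbitrary positive definite Sylvester operator. For exact Sylvester and Lyapunov equations, bad conditioning costs only a logarithmic increase of the search rank, and over the reals this cost is unavoidable. For perturbed operators and inexact data, we obtained the optimal threshold up to a factor that tends to one as the search rank grows.

In the noiseless case the threshold is now known exactly for $r=1$ and for $k=r$. We have not determined it for $1<r<k$. Matrix completion is not covered by these arguments.

## A Proof of Lemma 4.2

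The tangent space at $X$ is $\{Z:p^TZq=0\}$. From (4.1) and $Xq=0$ we get $XF^{-1}Y=0$, and hence $XF^{-1}X=-X$. For $Z=CX+XD$ we have $p^TZ=p^TCX$ and $Zq=XDq$. Thus (2.2) becomes

$$\mathcal H_X[Z,Z]=\|Z\|_{\mathcal S}^2+2\,p^TZF^{-1}Zq .$$

Since $\mathcal S[D_\phi F+FD_\psi]=D_\phi pq^T+pq^TD_\psi$, every matrix has a decomposition

$$Z=(D_\phi F+FD_\psi)+Z',\qquad p^TZ'=0,\quad Z'q=0,$$

whose two parts are orthogonal in the energy inner product. Put $x=D_e^{1/2}\phi$ and $y=D_{e'}^{1/2}\psi$. Then

$$\|Z\|_{\mathcal S}^2-\|Z'\|_{\mathcal S}^2=\sum_{i,j}M_{ij}(\phi_i+\psi_j)^2=\|x\|^2+\|y\|^2+2x^T\widehat My .$$

Furthermore,

$$D_pZq=D_e\phi+M\psi,\qquad D_qZ^Tp=M^T\phi+D_{e'}\psi,\qquad F^{-1}=D_qM^{-1}D_p .$$

Therefore

$$p^TZF^{-1}Zq=(\widehat M^Tx+y)^T\widehat M^{-1}(x+\widehat My)=\|x\|^2+\|y\|^2+x^T\widehat My+y^T\widehat M^{-1}x .$$

Let $x_l$ and $y_l$ be the coordinates of $x$ and $y$ in the left and right singular bases of $\widehat M$. Since $\|\sqrt e\|=\|\sqrt{e'}\|$, the tangency condition $p^TZq=0$ reads $x_0+y_0=0$. The terms with $l=0$ then vanish in both $\|Z\|_{\mathcal S}^2$ and $\mathcal H_X[Z,Z]$. We are left with

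$$\mathcal H_X[Z,Z]=\|Z'\|_{\mathcal S}^2+\sum_{l=1}^k\Big(3x_l^2+3y_l^2+\Big(4t_l+\frac2{t_l}\Big)x_ly_l\Big).$$

The variables $Z'$ and $x_l,y_l$ for $l\ge1$ are unconstrained, and $Z=0$ if they all vanish. The $l$th summand is positive semidefinite exactly when

$$6-4t_l-\frac2{t_l}=\frac{2(2t_l-1)(1-t_l)}{t_l}$$

is nonnegative. It is positive definite when this number is positive. Since $0<t_l<1$ for $l\ge1$, both assertions follow. ∎
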